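# Zero-Crossing Locking in the Continuous Homogeneous Super-Twisting Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The continuous members of the homogeneous super-twisting family, of degree $\ell\in(-1,0)$, cannot reject a perturbation $\phi$ with nonzero rate. This paper asks whether the zero crossings of the sliding variable can nevertheless fall exactly on the zeros of $\dot\phi$. Suppose that $\dot\phi$ is bounded and Lipschitz, with arbitrarily large zeros, and that the gains satisfy a damping condition. For $\ell\le-1/2$ and perturbations below an explicit threshold, the sliding variable has exactly the sign of $\dot\phi$ after a finite time, for every admissible measurable input coefficient. Any two solutions then coincide after a finite time. At $\ell=-1/2$, the threshold is a closed-form bound on $|\ddot\phi|$ and is optimal. If a sinusoidal rate exceeds it by a small relative amount $\varepsilon$, with constant input coefficient and zero initial state, the first crossing is late by $\exp(-(K+o(1))/\sqrt\varepsilon)$, with $K$ explicit. For $\ell>-1/2$ and a $C^1$ rate with simple zeros, no solution locks. A qualitative version of this dichotomy is proved for all positive gains when the input coefficient is constant.

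**Keywords:** Super-twisting algorithm | Homogeneity | Zero crossings | Finite-time entrainment

## 1 Introduction

The super-twisting algorithm (STA) [1] belongs to a family of homogeneous controllers [2] indexed by a degree $\ell\in[-1,0]$. The classical algorithm, $\ell=-1$, can reject perturbations of bounded rate, and $\ell=0$ is a proportional–integral controller. The intermediate members have a continuous right-hand side. They retain nominal finite-time convergence [3], but a perturbation with nonzero rate leaves a residual motion. This motion is usually described by its size, through input-to-state estimates or homogeneous gains [4–6].

Less is known about its timing. The zeros of the unperturbed classical STA are described in [7]. For the perturbed family, Gutiérrez-Oribio and Stefanou [8] bound the time between crossings from below in terms of the excursion amplitude. They also show that the control cancels the perturbation at any finite accumulation point of crossings. Their bounds constrain the spacing of the crossings but do not locate them.

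The natural reference instants are the zeros of the perturbation rate $d=\dot\phi$, because for frozen $d$ the equilibrium value of the sliding variable has the sign of $d$. A linear loop follows a sinusoidal rate with a nonzero phase lag at every nonzero frequency. The objective here is to decide whether the lag of the homogeneous STA can be exactly zero.

For smooth perturbations, the answer changes at $\ell=-1/2$. Under a damping condition, Theorem 1 gives an explicit envelope for $d$ under which the crossings lock to the zeros of $d$ and solutions merge in finite time. Theorem 2 shows that its constant is optimal. Theorem 3 computes the delay for a sinusoid just above the threshold, and Theorem 4 treats arbitrary gains. The last two results assume a constant input coefficient.

One ingredient has a known scalar precedent. In energy methods for free-boundary problems, a sublinear differential inequality is forced to vanish together with a source that decays at a critical power rate [9, 10]. The contributions here are the optimal constant for the uncertain second-order loop, the resulting sign locking and merging, and the description of their failure.

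Section 2 fixes the model, and Section 3 contains the results and proofs. Section 4 evaluates the thresholds for the example of [8]. Sections 5 and 6 discuss related work and conclude.

## 2 Problem setting

Write $\lceil s\rfloor^r=|s|^r\operatorname{sgn}s$, with $\operatorname{sgn}0=0$. As in [8], the plant and controller are

$$
\dot\sigma=a(t)(u+\phi),\qquad u=-k_1\lceil\sigma\rfloor^\alpha+\nu,\qquad \dot\nu=-k_2\lceil\sigma\rfloor^\beta, \tag{1}
$$

where $k_1,k_2>0$, $\alpha=1/(1-\ell)$ and $\beta=(1+\ell)/(1-\ell)$. Throughout, $\ell\in(-1,0)$, the coefficient $a$ is measurable with $0<a_m\le a\le a_M$, and $d=\dot\phi$ is continuous on $[0,\infty)$. With $z=\nu+\phi$,

$$
\dot\sigma=a(t)\bigl(-k_1\lceil\sigma\rfloor^\alpha+z\bigr),\qquad \dot z=-k_2\lceil\sigma\rfloor^\beta+d(t). \tag{2}
$$

Carathéodory solutions exist globally because the growth is at most linear. Uniqueness is not assumed.

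Set

$$
p=-\frac{1+\ell}{\ell},\qquad q=p+1,\qquad\text{so that}\qquad \alpha=\frac{q}{p+2},\quad \beta=\frac{p}{p+2}.
$$

System (2) is invariant under the scaling that gives $(t,\sigma,z,d)$ the weights $(1,p+2,q,p)$. Moreover, $p\le1$ exactly when $\ell\le-1/2$.

The following variables are a normalized form of the signed-power coordinates of [11]. With $c=k_2/(qk_1)$, let

$$
\xi=\frac{\lceil\sigma\rfloor^{1/(p+2)}}{c},\quad v=\lceil\xi\rfloor^q,\quad \zeta=\frac{z}{k_1c^q},\quad f=\frac{d}{k_2c^p},\quad b=\frac{\alpha a k_1^2}{k_2}. \tag{3}
$$

Then

$$
\dot v=qb\,\frac{\zeta-v}{|\xi|}\quad(\xi\ne0),\qquad \dot\zeta=q\bigl(f-\lceil\xi\rfloor^p\bigr). \tag{4}
$$

Near a time at which $\sigma=0$ and $z\neq0$, the function $\sigma$ is strictly monotone. Such zeros are therefore isolated, and $v$ is locally absolutely continuous wherever $(\sigma,z)\ne(0,0)$. The proofs also use that the derivative of a maximum of finitely many absolutely continuous functions equals, almost everywhere, that of any function attaining the maximum.

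Let $b_m,b_M$ correspond to $a_m,a_M$. The *damping condition* is

$$
a_mk_1^2\ge4(1-\ell)k_2,\qquad\text{equivalently}\qquad b_m\ge4. \tag{5}
$$

For $b\ge4$, define

$$
g_b(x)=x^p\Bigl(1-x+\frac{x^2}{b}\Bigr),\qquad \Lambda(b)=\max_{0\le x\le2}g_b(x),\qquad \lambda_*(a)=k_2c^p\Lambda\Bigl(\frac{\alpha ak_1^2}{k_2}\Bigr). \tag{6}
$$

Since $g_b\le0$ on $[2,b/2]$, the number $\Lambda(b)$ is also the maximum over $[0,b/2]$. The threshold $\lambda_*(a)$ decreases with $a$. For $\ell=-1/2$, it is

$$
\lambda_*(a)=\frac{k_2^2}{6k_1}\,\frac{1+2\gamma}{(1+\gamma)^2},\qquad \gamma=\sqrt{1-\frac{9k_2}{2ak_1^2}}. \tag{7}
$$

Without arguments, $\Lambda$ and $\lambda_*$ denote $\Lambda(b_M)$ and $\lambda_*(a_M)$.

## 3 Main results

**Definition 1 (Locking).** A solution is *locked* on an interval if $\operatorname{sgn}\sigma(t)=\operatorname{sgn}d(t)$ throughout that interval. It is *eventually locked* if it is locked on some $[T_0,\infty)$.

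The first step is a Lyapunov function that attains the constant $\lambda_*$. Assume (5). The sign of $g_{b_M}'$ is that of $p-qx+(p+2)x^2/b_M$, which is nonpositive at $x=2p/(p+2)$ and at $x=2$. Its smaller root $x_*\le2p/(p+2)$ is thus the unique maximizer in (6). Put $\theta=x_*/b_M$ and $\mu=1-2\theta$. The equation for $x_*$ gives

$$
\frac{2}{p+2}\le\mu<1,\qquad x_*=\frac{2p}{p+(p+2)\mu},\qquad \Lambda=x_*^p\bigl(1-x_*(1-\theta)\bigr)=\frac{\mu x_*^q}{p}. \tag{8}
$$

With $Y=p\Lambda$, $V_0=Y/(1-\theta)$ and $\bar x=2p/(q+\mu)$, define

$$
R=\max\left\{\frac{|\zeta-\theta v|}{Y},\ \frac{|2\zeta-v|}{V_0},\ \frac{|v|}{\bar x^q}\right\}^{1/q},\qquad r=\Bigl(\frac{|d|}{\lambda_*}\Bigr)^{1/p}. \tag{9}
$$

Thus $R^q$ is a polygonal norm of $(v,\zeta)$.

**Lemma 1 (Decay at unit speed).** *Under (5), every solution satisfies $\dot R\le-1$ almost everywhere on $\{R>r\}$. Consequently, for $t\ge t_0$,*

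$$
R(t)\le\max\Bigl\{R(t_0)-(t-t_0),\ \max_{t_0\le s\le t}\bigl[r(s)-(t-s)\bigr]\Bigr\}. \tag{10}
$$

*Proof.* By scaling and odd symmetry, it suffices to consider $R=1$, $\xi\neq0$ and $f\le\Lambda$, with one of the three normalized linear forms in (9) equal to $+1$. The derivative of that form must be shown to be at most $-q$.

*Case $\zeta-\theta v=Y$.* The constraint $2\zeta-v\le V_0$ gives $v\ge V_0$, so $v-\zeta=(1-\theta)v-Y\ge0$. Using $\theta b\le x_*$ and (8),

$$
\frac{\dot\zeta-\theta\dot v}{q}\le\Lambda-\xi^p+x_*\frac{(1-\theta)v-Y}{\xi}
=\Lambda\Bigl[1-\Bigl(\frac{\xi}{x_*}\Bigr)^p-p\frac{x_*}{\xi}\Bigr]\le-Y.
$$

The last step uses $s^p+p/s\ge p+1$ for $s>0$.

*Case $2\zeta-v=V_0$.* The constraint $\zeta-\theta v\le Y$ gives $v\le V_0$, so $\zeta-v=(V_0-v)/2\ge0$. Since $b\ge4$ and $|\xi|\le\bar x$,

$$
\frac{2\dot\zeta-\dot v}{q}\le2\Lambda-\frac{2V_0}{|\xi|}\le\frac{(1+\mu)V_0}{p}-\frac{(q+\mu)V_0}{p}=-V_0.
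$$

*Case $v=\bar x^q$.* Here $\dot v/(qv)=-b(1-\zeta/v)/\bar x$, so it suffices to prove $1-\zeta/v\ge\bar x/4$. The constraint $\zeta-\theta v\le Y$ gives $\zeta/v\le\theta+\mu(x_*/\bar x)^q$. By Bernoulli's inequality,

$$
\Bigl(\frac{\bar x}{x_*}\Bigr)^q=\Bigl(1+\frac{q\mu-1}{q+\mu}\Bigr)^q\ge\frac{\mu(1+q^2)}{q+\mu}.
$$

The Cauchy–Schwarz inequality and $(q+1)\mu\ge2\ge1+\mu^2$ now yield

$$
\mu\Bigl(\frac{x_*}{\bar x}\Bigr)^q\le\frac{q+\mu}{1+q^2}\le\frac{1+\mu^2}{q+\mu}\le\frac{1+\mu^2+(q+1)\mu}{2(q+\mu)}=1-\theta-\frac{\bar x}{4},
$$

as required.

Finally, (10) is immediate if $R(t)\le r(t)$. Otherwise, integrate $\dot R\le-1$ from the last time in $[t_0,t]$ at which $R\le r$, or from $t_0$ if there is none. ∎

The sign of $\sigma$ is controlled by the cone $\mathcal C=\{v\ge0,\ y\ge0\}$, where $y=\zeta-v/2$.

**Lemma 2 (Positivity and comparison).** *Assume (5).*

*(i) If $d>0$ on $(t_0,t_1)$, a solution lying in $\mathcal C$ at $t_0$ remains in $\mathcal C$ on $[t_0,t_1]$ and has $\sigma>0$ on $(t_0,t_1)$. If $\sigma(t_1)=0$, then $z(t_1)=0$.*

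*(ii) Consider two solutions with the same $a$ and rates $d_1\le d_2$, both lying in $\mathcal C$ with $\sigma>0$ on $(t_0,t_1)$. If $v_1\le v_2$ and $y_1\le y_2$ at $t_0$, these inequalities hold on $[t_0,t_1]$.*

*Proof.* (i) For $\xi\ne0$,

$$
\dot y=q\Bigl(f+\frac{(b/4-1)v-by/2}{|\xi|}\Bigr).
$$

Suppose that $M=\max\{-y,-v/2\}>0$. If $M=-y$, then $v\ge2y$, so the numerator is at least $-2y>0$ and $\dot y>0$. If $M=-v/2$, then $\zeta\ge v$ and $\dot v\ge0$. Hence $M$ is nonincreasing while positive, which proves invariance.

Let $\sigma(t)=0$ for some $t\in(t_0,t_1]$. Then $\zeta(t)=0$, since $\zeta(t)>0$ would give $\sigma<0$ just before $t$. If $t<t_1$, then $\dot\zeta(t)=qf(t)>0$. This gives $\zeta<0$ just before $t$, contrary to invariance.

(ii) Write $\dot v/2=H$ and $\dot y=qf-G$, where

$$
H=\frac{qb}{2}\Bigl(\frac y\xi-\frac{\xi^p}{2}\Bigr),\qquad G=H+q\xi^p.
$$

On $\{v>0,\ y\ge0\}$, both functions increase with $y$ and are nonincreasing in $v$, because $b\ge4$. Let $\Delta$ denote the first solution minus the second, and put $W=\max\{\Delta v/2,\Delta y,\Delta\zeta\}$. Where $W>0$, there are three possibilities:

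- If $\Delta v,\Delta y\ge0$, then $\dot W=q(\Delta f-\Delta(\xi^p))\le0$.
- If $\Delta v>0>\Delta y$, then $\dot W=\Delta H\le0$.
- If $\Delta y>0>\Delta v$, then $\dot W=q\Delta f-\Delta G\le0$.

Thus $W\le0$ persists. ∎

**Theorem 1 (Locking and merging).** *Assume (5) and*

$$
|d(t)|\le\lambda_*(T-t)^p\qquad\text{whenever } d(T)=0\text{ and }0\le t\le T. \tag{11}
$$

*Let $T_0$ be a zero of $d$. Every solution with $R(0)\le T_0$ is locked on $[T_0,\infty)$ and satisfies*

$$
\sigma(T)=z(T)=0,\qquad u(T)=-\phi(T)
$$

*at every zero $T\ge T_0$ of $d$. For given $a$ and $d$, all these solutions coincide on $[T_0,\infty)$.*

*Proof.* At a zero $T\ge T_0$, condition (11) reads $r(s)\le T-s$. Hence (10) gives $R(T)=0$.

Every component of $\{t>T_0:d(t)\ne0\}$ begins at such a zero, so the solution enters it from the origin. Lemma 2(i), applied after a change of sign if necessary, gives $\operatorname{sgn}\sigma=\operatorname{sgn}d$ on that component. Lemma 2(ii), applied in both orders, shows that the solution there is unique. ∎

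**Remark 1 (Finite memory).** After $T_0$, the state depends only on the values of $a$ and $d$ since the most recent zero of $d$. If $a$ and $d$ have a common period, every solution therefore becomes exactly periodic in finite time. The zeros of $d$ are essential here: for constant $d\ne0$, system (2) is Lipschitz near its equilibrium, and solutions cannot merge there.

The next result shows that the crossing is late when $d$ approaches zero too steeply.

**Theorem 2 (Failure of locking).** *Assume (5). Let $d(t_0)=d(T)=0$ and $d>0$ on $(t_0,T)$, and set*

$$
\lambda=\liminf_{t\uparrow T}\frac{d(t)}{(T-t)^p}.
$$

*Suppose either that $\lambda=\infty$, or that $a$ has a left limit $a_0$ at $T$ and $\lambda>\lambda_*(a_0)$. Then every solution lying in $\mathcal C$ at $t_0$ has $\sigma(T)>0$, and no solution is locked on $[t_0,T]$.*

*In particular, for every $\ell\in(-1,0)$, the constant in (11) cannot be increased.*

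*Proof.* Suppose that a solution lies in $\mathcal C$ at $t_0$ and has $\sigma(T)=0$. Lemma 2(i) gives $\zeta(T)=0$ and, on $(t_0,T)$,

$$
\dot\xi=b\,\frac{\zeta-v}{v}\ge-\frac b2,\qquad \dot\zeta\ge-q\xi^p.
$$

With $\tau=T-t$, integration gives $0<\xi\le\frac12\int_t^Tb$ and $0\le\zeta\le(b_M/2)^p\tau^q$. Thus $x=\xi/\tau$ and $Z=\zeta/\tau^q$ are bounded.

Put $F=f/\tau^p$, and let a prime denote differentiation with respect to $s=-\ln\tau$. Then

$$
x'=x+b\,\frac{Z-x^q}{x^q},\qquad Z'=q(Z+F-x^p). \tag{12}
$$

For any constant $b_0\ge4$, the bounded function $E=Z-\dfrac{q\,x^{p+2}}{(p+2)b_0}$ satisfies

$$
\frac{E'}{q}=F-g_{b_0}(x)+\Bigl(1-\frac b{b_0}\Bigr)(Z-x^q). \tag{13}
$$

If $\lambda=\infty$, the right-hand side tends to infinity. Otherwise, let $b_0$ correspond to $a_0$. The last term then tends to zero, and $\limsup x\le b_0/2$, so

$$
\limsup g_{b_0}(x)\le\Lambda(b_0)<\liminf F.
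$$

In both cases $E\to\infty$ as $s\to\infty$, a contradiction.

A solution locked on $[t_0,T]$ would have $\sigma(t_0)=0$ and $\sigma>0$ just afterwards, hence $z(t_0)\ge0$. It would lie in $\mathcal C$ at $t_0$ and have $\sigma(T)=0$, which has been excluded. For optimality, take $a\equiv a_M$ and $d=\lambda\lceil\sin t\rfloor^p$ with $\lambda>\lambda_*$. ∎

**Corollary 1 (The critical degree).** *Assume (5), and let $d$ have arbitrarily large zeros.*

*(i) Let $\ell\le-1/2$, $|d|\le\delta$, and let $d$ be $L$-Lipschitz. If*

$$
\delta^{1-p}L^p\le\lambda_*, \tag{14}
$$

*then every solution is eventually locked, and any two solutions eventually coincide.*

*(ii) Let $\ell=-1/2$, let $a$ be continuous, and let $d\in C^1$ have only simple zeros. If $|\dot d(T)|>\lambda_*(a(T))$ at arbitrarily large zeros $T$, no solution is eventually locked.*

*(iii) If $\ell>-1/2$ and $d\in C^1$ has only simple zeros, no solution is eventually locked.*

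*Proof.* For $p\le1$, the inequality $\min\{\delta,L\tau\}\le\delta^{1-p}L^p\tau^p$ shows that (14) implies (11). This proves (i). Parts (ii) and (iii) follow from Theorem 2 and odd symmetry. In (iii), $p>1$ gives $\lambda=\infty$ at every simple zero. ∎

**Remark 2 (Interpretation of the threshold).** For $\ell=-1/2$, constant $a$ satisfying (5), and $\phi=A\sin\omega t$ with $A,\omega>0$, all solutions eventually lock if $A\omega^2\le\lambda_*(a)$, and none does otherwise. As $\ell\downarrow-1$, condition (14) tends to the familiar bound $\delta\le k_2$.

Replacing $(k_1,k_2)$ by $(\kappa k_1,\kappa^2k_2)$ preserves (5) and multiplies $\lambda_*$ by $\kappa^{p+2}$. High gain can therefore always enforce (14) when $\ell\le-1/2$. It cannot remove the obstruction in (iii).

When locking fails, the same Lyapunov function bounds the delay.

**Proposition 1 (Delay bound).** *Assume (5). If $\sigma(T)>0$ and $d\le0$ on $[T,T+R(T)]$, then $\sigma$ vanishes in $(T,T+R(T)]$. If $\ell>-1/2$ and $d$ is $L$-Lipschitz, every zero $T\ge R(0)$ of $d$ satisfies*

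$$
R(T)\le(p-1)\Bigl(\frac{L}{p^p\lambda_*}\Bigr)^{1/(p-1)}.
$$

*Proof.* Define $R_+$ as in (9), omitting the absolute values. While $v>0$, one has $0<R_+\le R$. The three cases of Lemma 1 then use only the upper bounds on the three forms and on $f$. Thus $\dot R_+\le-1$ while $v>0$ and $d\le0$, which proves the first claim. The second follows from (10) by maximizing $(L\tau/\lambda_*)^{1/p}-\tau$ over $\tau\ge0$. ∎

At the critical degree, the delay just above the threshold is smaller than every power of the excess.

**Theorem 3 (Onset of the delay).** *Let $\ell=-1/2$ and let $a$ be constant and satisfy (5). Fix $\omega>0$, put $T=\pi/\omega$, and take*

$$
d(t)=(1+\varepsilon)\lambda_*\,\frac{\sin\omega t}{\omega},\qquad \sigma(0)=z(0)=0.
$$

*Let $T+D_\varepsilon$ be the first positive zero of $\sigma$. Then $D_\varepsilon=0$ for $-1<\varepsilon\le0$. As $\varepsilon\downarrow0$,*

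$$
D_\varepsilon=\exp\Bigl(-\frac{K+o(1)}{\sqrt\varepsilon}\Bigr),\qquad K=\frac{\pi(1+5\gamma)}{\sqrt{12\gamma(1+2\gamma)}}, \tag{15}
$$

*with $\gamma$ given by (7).*

Condition (5) gives $1/2\le\gamma<1$, so $\pi<K<1.011\,\pi$ for all admissible gains.

*Proof.* Theorem 1 covers $\varepsilon\le0$. Let $0<\varepsilon\le1$, so that $\sigma(T)>0$ by Theorem 2.

*Reduction to $R(T)$.* Estimate (10) gives $R(T)\le\varepsilon T$, and Proposition 1 gives $D_\varepsilon\le R(T)$. On $[T,T+R(T)]$ one has $r\le2R(T)$, hence $R\le2R(T)$ and $|\dot\zeta|=O(R(T))$. In $\mathcal C$, the variable $\zeta$ is bounded below by a positive multiple of $R^2$, whereas $\zeta(T+D_\varepsilon)\le0$. Therefore $D_\varepsilon$ and $R(T)$ are comparable, uniformly in $\varepsilon$.

*Comparison curves.* For $p=1$ and constant $b$, any positive $C^2$ function $x(s)$ solves (12) with

$$
Z=x^2+\frac{x^2(x'-x)}{b},\qquad F=g_b(x)+\Bigl(x-\frac{5x^2}{2b}\Bigr)x'+\frac{(x^2x')'}{2b}. \tag{16}
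$$

The corresponding solution lies in $\mathcal C$ exactly when $x-x'\le b/2$. Put $w=x-x_*$. Direct calculation gives $x_*=1/(1+\gamma)$ and

$$
g_b(x)=\Lambda-\gamma w^2+\frac{w^3}{b},\qquad \Lambda=\frac{1+2\gamma}{3(1+\gamma)^2},\qquad m:=x_*-\frac{5x_*^2}{2b}=\frac{1+5\gamma}{6(1+\gamma)}.
$$

Consider curves satisfying

$$
mx'=\chi(x)P,\qquad P=\Lambda\varepsilon+\gamma w^2,
$$

where $\chi$ is smooth, $0<\chi\le2$ and $|d\chi/dx|\le2/h$ for a small $h>0$. If $|w|\le2h$ and $\varepsilon\le h^2$, then $P=O(h^2)$ and $x''=O(hP)$. Equation (16) gives

$$
F=\Lambda(1+\varepsilon)+\bigl(\chi-1+O(h)\bigr)P, \tag{17}
$$

with an implied constant depending only on $b$. Fix $\eta\in(0,1)$, and then fix $h$ so that the $O(h)$ term is at most $\eta/2$ in absolute value. Since $K=\pi m/\sqrt{\Lambda\gamma}$,

$$
\int_{-h}^{h}\frac{m\,dw}{P}=\frac{K}{\sqrt\varepsilon}+O(1).
$$

The actual forcing is $F=\Lambda(1+\varepsilon)\sin(\omega\tau)/(\omega\tau)$.

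*Upper bound.* Take $\chi=1+\eta$ and run the curve from $w=-h$ to $w=h$, starting at $t=0$. It lies in $\mathcal C$, and by (17) its forcing dominates the actual one. It ends at $\tau=\tau_+$, where

$$
\ln\frac1{\tau_+}=\frac{K}{(1+\eta)\sqrt\varepsilon}+O(1).
$$

Lemma 2(ii) gives $R(T-\tau_+)=O(\tau_+)$. By (10), $R(T)=O(\tau_+)$.

*Lower bound.* Choose $\chi=1-\eta$ for $|w|\le h$ and $\chi=\chi_0$ for $|w|\ge2h$, with intermediate values in between. Run the curve from $x=0$ to $x=b/2+h_1$, starting at $\tau=\varepsilon$. The positive constants $\chi_0,h_1$ are chosen independently of $\varepsilon$, as follows.

On a slight extension of $[0,b/2]$, the function $g_b$ is uniformly smaller than $\Lambda$ wherever $|w|\ge2h$. There (16) gives $F=g_b+O(\chi_0)\le\Lambda$, provided $\chi_0$ is small. Next, take $h_1$ small enough to remain in this extension and to ensure $x'\ge h_1$ for $x\ge b/2$. The curve then starts at the origin and stays in $\mathcal C$.

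Together with (17), this bounds its forcing by $\Lambda(1+\varepsilon-\eta\varepsilon/2)$. For $\tau\le\varepsilon$ and small $\varepsilon$, the actual forcing is larger. The curve ends at $\tau=\tau_-$, where

$$
\ln\frac1{\tau_-}=\frac{K}{(1-\eta)\sqrt\varepsilon}+\ln\frac1\varepsilon+O(1).
$$

Lemma 2(ii) gives $\xi(T-\tau_-)\ge(b/2+h_1)\tau_-$. Since $\dot\xi\ge-b/2$ in $\mathcal C$, it follows that $R(T)\ge\xi(T)/\bar x\ge h_1\tau_-/\bar x$.

Letting $\varepsilon\downarrow0$ and then $\eta\downarrow0$ proves (15). ∎

The final result shows that the critical degree does not depend on the damping condition.

**Theorem 4 (Arbitrary gains).** *Let $a>0$ be constant and let $k_1,k_2>0$ be arbitrary.*

*(i) If $\ell\le-1/2$, there is $\lambda_0=\lambda_0(\ell,a,k_1,k_2)>0$ with the following property. Suppose that $|d|\le\delta$, that $d$ is $L$-Lipschitz with arbitrarily large zeros, and that $\delta^{1-p}L^p\le\lambda_0$. Then every solution is eventually locked, and any two solutions eventually coincide.*

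*(ii) If $\ell>-1/2$ and $d\in C^1$ has only simple zeros, distinct solutions never meet. For a residual set of initial states, $\sigma$ vanishes at no zero of $d$.*

*Proof.* (i) First let $d$ be constant, with equilibrium $(\sigma_e,z_e)$. The proper function

$$
U=\frac a2(z-z_e)^2+\int_{\sigma_e}^{\sigma}\bigl(k_2\lceil s\rfloor^\beta-d\bigr)\,ds
$$

satisfies $\dot U=-a(k_2\lceil\sigma\rfloor^\beta-d)(k_1\lceil\sigma\rfloor^\alpha-z_e)$, which is negative unless $\sigma=\sigma_e$. Barbalat's lemma, applied to $U$ and then to $\sigma$, gives global asymptotic stability. The same argument as $t\to-\infty$ shows that every solution bounded on $\mathbb R$ has $U\equiv0$ and is the equilibrium.

Rosier's theorem [12] states that a continuous homogeneous vector field with an asymptotically stable origin has a homogeneous $C^1$ strict Lyapunov function. Apply it for $d=0$. A multiple of a power of this function, denoted $\widetilde R$, has weight one and satisfies $\dot{\widetilde R}\le-2+C|d|/\widetilde R^p$ away from the origin. Thus (10) holds for $\widetilde R$, with $r$ replaced by $C_1\rho$, where $\rho=|d|^{1/p}$ and $C_1=C^{1/p}$.

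Since $p\le1$, the function $\rho$ is Lipschitz with constant $L_\rho=\lambda_0^{1/p}/p$. For small $\lambda_0$, it follows that

$$
\widetilde R(t)\le C_1\rho(t)\qquad\text{for }t\ge\widetilde R(0). \tag{18}
$$

Fix a zero $T_0\ge\widetilde R(0)$ of $d$. The state vanishes at $T_0$ and at all later zeros.

For any $\eta>0$ and sufficiently small $\lambda_0$, the vector

$$
\operatorname{sgn}(d)\,\bigl(\sigma/\rho^{p+2},\ z/\rho^{q}\bigr)
$$

is within $\eta$ of the equilibrium for $d\equiv1$, whenever $t>T_0$ and $d(t)\ne0$. To see this, take a sequence of counterexamples with $L_\rho\to0$. Translate, rescale and change sign so that each violation occurs at $t=0$ with $d(0)=1$. These operations preserve $L_\rho$. By (18), the rescaled solutions are defined and uniformly bounded on $|t|<1/L_\rho$, and $d\to1$ locally uniformly. The Arzelà–Ascoli theorem yields a bounded entire solution for $d\equiv1$ other than the equilibrium, a contradiction. Taking $\eta$ small proves locking.

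For two solutions, choose a common $T_0$ and consider a later component $(T,T')$ of $\{d\ne0\}$. By the mean value theorem, $\mathbf e=(\Delta\sigma/\rho,\Delta z)$ satisfies

$$
\rho\,\dot{\mathbf e}=\bigl(J+O(\eta+L_\rho)\bigr)\mathbf e,
$$

where $J$ is the Jacobian of (2) at the equilibrium for $d\equiv1$. It has negative trace and positive determinant. For small $\eta$ and $\lambda_0$, a quadratic Lyapunov function for $J$ is therefore nonincreasing along $\mathbf e$. Since $\mathbf e=O(\rho^q)\to0$ as $t\downarrow T$, one has $\mathbf e\equiv0$.

(ii) The main point is uniqueness in both time directions. Only times $T$ with $\sigma(T)=0$ need attention. Put $j=1$ if $z(T)\ne0$, $j=2$ if $z(T)=0\ne d(T)$, and $j=3$ otherwise. Then $\iota=j/(p+2)<1$.

For $M(\tau)=\max_{|t-T|\le\tau}|\sigma(t)|$, integration of (2) gives

$$
M\le C\bigl(\tau M^\alpha+\tau^2M^\beta+\tau^j\bigr).
$$

Hence $M=O(\tau^{p+2}+\tau^j)=O(\tau^j)$, and both nonlinear contributions are $o(\tau^j)$. Therefore $\sigma(t)\sim C_0(t-T)^j$, where $C_0\ne0$ is determined by the data at $T$.

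For two solutions with these data and $\tau=|t-T|$, the mean value theorem gives

$$
|\Delta\lceil\sigma\rfloor^\alpha|\le C\tau^{-\iota}|\Delta\sigma|,\qquad |\Delta\lceil\sigma\rfloor^\beta|\le C\tau^{-2\iota}|\Delta\sigma|.
$$

Integrating (2) again, the finite number $Q=\sup_{0<\tau\le\tau_0}|\Delta\sigma|/\tau^j$ satisfies $Q\le C\tau_0^{1-\iota}Q$. Thus $Q=0$ for small $\tau_0$, and also $\Delta z=0$.

The flow maps are consequently homeomorphisms of the plane. For each zero $T$ of $d$, the initial states giving $\sigma(T)=0$ form a closed nowhere dense set. There are at most countably many such $T$, which proves the claim. ∎

## 4 Numerical illustration

The values below are evaluations of (7); no simulation is involved. The continuous example in [8] has $\ell=-1/2$, $k_1=5.6125$, $k_2=4.1158$ and $a(t)=1+0.1\sin(0.7t)$. It lies exactly at the critical degree and satisfies (5), since $b_m\approx4.59$. Its thresholds are

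$$
\lambda_*(1.1)\approx0.420,\qquad \lambda_*(0.9)\approx0.434.
$$

Take $\phi=0.2\sin\omega t$, so that $L=0.2\omega^2$. For $0<\omega\le1.44$, the crossings of every solution eventually occur exactly at $t=(2n+1)\pi/(2\omega)$, despite the variation of $a$. For $\omega\ge1.48$, no solution is eventually locked.

The frequency $\omega=5$ used in [8] belongs to the second regime. Replacing the gains by $(2.3k_1,2.3^2k_2)$ raises $\lambda_*$ to about $5.11$ and locks this example as well.

## 5 Discussion

The bounds in [8] apply to every bounded perturbation rate and every pair of positive gains. Theorem 1 requires more, and in return determines the location and number of all late crossings. It also shows that exact compensation, obtained in [8] at accumulation points, can recur at isolated crossings.

Estimates of the form (10), with unspecified constants, follow from standard homogeneous and finite-time input-to-state arguments [4, 5]. Combined with the extinction idea of [9, 10], they make the state vanish with a sufficiently small forcing. They do not give the sign of $\sigma$, uniqueness after it leaves the origin, or the optimal constant. The polygonal function (9) attains that constant, and identity (13) proves that it cannot be improved.

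Invariant homogeneous cones are also used in nonovershooting design [13], and Lemma 2(ii) is a comparison principle of the usual cooperative type. The factor $\varepsilon^{-1/2}$ in (15) is the classical passage time near a saddle-node [14]. It appears in an exponent here because the passage takes place in logarithmic time. Convergence of the under-tuned classical STA to a periodic orbit is studied in [15] by regularization and averaging. Remark 1 gives exact periodicity after a finite time for the continuous family.

Two quantitative questions remain open. Without (5), the optimal threshold is not determined. For $\ell<-1/2$, the constant is optimal for the envelope (11), but the derived condition (14) is proved only to be sufficient. Noise, sampling and actuator dynamics are outside the model.

## 6 Conclusion

For smooth perturbation rates with recurring simple zeros, $\ell=-1/2$ is the critical degree for the timing of the continuous homogeneous STA. Under the damping condition, locking is impossible above this degree. At or below it, an explicit bound on the perturbation guarantees zero lag and finite-time merging of solutions. At the critical degree, this bound is the optimal condition $|\ddot\phi|\le\lambda_*(a_M)$.
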